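# The Price of Robustness in Networked Multi-Agent Reinforcement Learning: Exact Exponents and the Cost of Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much reward must a large team give up when every agent sees its own perturbed copy of the state? We determine the critical exponent of this loss, uniformly in the number of agents, for cooperative games with finite action sets and smooth local rewards and transitions. The interaction graph ranges over a subgraph-closed class of bounded degree, and state changes have bounded discounted spread. Agents know the model and share a public seed, but do not communicate.

Let $\alpha$ be the separator exponent of the class. Put $\kappa=1$ for adversarial perturbations of size $\delta$, and $\kappa=1/2$ for Gaussian noise. For every discount factor in $(0,1)$, the supremum of the exponents $\beta$ for which a loss of $O(\delta^\beta)$ per agent can be guaranteed is $\alpha/(\kappa+2\alpha)$, already with two actions per agent. For one-shot games, in the worst case over constant action-set sizes, it is $\min\{1/2,\alpha/(\kappa+\alpha)\}$. Thus a polynomial guarantee exists exactly when the class has strongly sublinear separators, and on every such class dynamics make robustness strictly more expensive. On planar grids under attack, the two exponents are $1/4$ and $1/3$.

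## 1 Introduction

Smoothness is a common route to robustness in multi-agent reinforcement learning (MARL). Bukharin et al. (2023) support their regularizer, ERNIE, with two facts: smooth environments have Lipschitz near-optimal policies, and Lipschitz policies tolerate observation errors. They transfer these facts to MARL by treating the team as a single agent.

This leaves the multi-agent question open. For $N$ agents with $m$ actions each, their Lipschitz bound grows like $m^N$. Moreover, their near-optimal policy reads one observation, whereas deployed agents read different ones. Two agents may then choose different near-optimal plans and each execute a part of its own. We ask when a guarantee independent of $N$ survives this effect, and how strong it can be.

**Theory.** The answer depends on the interaction network through one number, the exponent of its balanced separators. We find the exact dependence for adversarial and for Gaussian perturbations, in Markov games and in one-shot games. We also find the exponent of the smoothness that near-optimal policies can have in Markov games.

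**Method.** In Markov games it is optimal, at the level of exponents, to cut the network into blocks and run a softmax with shared noise in each block. In one-shot games this is suboptimal. A policy that decides one separator at a time has a strictly better exponent.

**Hard environments.** The main difficulty is to show that no such improvement exists once there are dynamics. An agent with two actions carries very little information across a cut, so a sparse network seems unable to enforce a globally rigid plan. We show that it can. The agents commit to a word of an error-correcting code. The environment audits a few parity checks at random, and the agents must certify them by a short interactive proof. An isoperimetric inequality then shows that any team choosing good codewords is often split by a small perturbation.

**Contributions.** The main contributions are (1) lower bounds against all policies on every class considered, with action sets independent of $N$ and $\delta$, (2) the faster rate for one-shot games, and (3) the resulting exact exponents.

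## 2 Background

• **Networked cooperative Markov games.** We follow the local-interaction models of Guestrin et al. (2001) and Qu et al. (2022). The $N$ agents are the vertices of a graph $G$ of maximum degree at most $\Delta$. We write $\mathcal N(v)$ for the closed neighborhood of $v$, and likewise for sets. Agent $v$ has a state $s_v\in\mathbb R^d$ and $m\ge2$ actions.

The reward $r_v(s,a)\in[-1,1]$ depends on the states and actions in $\mathcal N(v)$. Next states are drawn independently from kernels $P_v(\cdot\mid s,a)$, which depend on the actions in $\mathcal N(v)$ and the states in a set $I(v)\subseteq\mathcal N(v)$. The team maximizes $\mathbb E\sum_t\gamma^t\sum_v r_v$. Its unperturbed optimal values are $V^*$ and $Q^*$. A game with $\gamma=0$ is *one-shot*.

• **Observations and policies.** Each agent $v$ receives its own observation $o^v$ of the global state. We consider two models, with $|\cdot|$ the Euclidean norm.

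- *Adversarial* ($\kappa=1$): an adversary chooses observations with $|o^v_u-s_u|\le\delta$ for all $u,v$.
- *Gaussian* ($\kappa=1/2$): the errors $o^v_u-s_u$ are independent centered Gaussians with covariance $\delta^2I_d/d$.

An agent may use its own history, private coins, and a public seed drawn afresh at each step. The adversary knows the policy, the past, the current state and the current seed. It does not know the current private coins. Games and policies are Borel, and attacks are universally measurable.

The *loss* of a policy is the supremum, over initial states $s$ and admissible attacks, of $(V^*(s)-\text{expected return})/N$.

• **Robust RL and robust MARL.** Adversarial observations were formalized by Zhang et al. (2020) for one agent. Han et al. (2022) treat teams with separately perturbed observations and prove that an optimal robust policy exists in finite games. We quantify what such a policy must lose. Public seeds are the correlation devices of Bernstein et al. (2009).

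• **Stable optimization and coordination.** Softmax selection is the exponential mechanism (McSherry and Talwar, 2007), whose smoothness tradeoffs are studied by Epasto et al. (2020). Coupling choices through shared noise is correlated sampling (Kleinberg and Tardos, 2002).

The closest algorithmic work is Gima et al. (2025). They run softmax selections along a tree decomposition to obtain Lipschitz algorithms on bounded-treewidth and planar graphs. Our one-shot policy adapts that idea. Fleming and Yoshida (2024) prove polynomial sensitivity lower bounds for constraint satisfaction, without tight exponents for a prescribed graph class. Hutchcroft et al. (2026) characterize efficient local coordination by amenability. Their agents are limited by distance, whereas ours may see the whole network and are limited by precision.

## 3 From Separators to Robustness

Proofs are deferred to Appendix A.

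**Definition 3.1.** A game is *smooth* if, for all $v,s,s',a$,
$$|r_v(s,a)-r_v(s',a)|,\quad \mathrm{TV}\big(P_v(\cdot|s,a),P_v(\cdot|s',a)\big)\ \le\sum_{u\in\mathcal N(v)}|s_u-s'_u|.$$
Put $J(B)=B\cup\{v:I(v)\cap B\neq\emptyset\}$. The game has *spread* at most $\Gamma$ if $\sum_{t\ge0}\gamma^t|J^t(\{u\})|\le\Gamma$ for every $u$.

We fix $\gamma\in[0,1)$ and $\Gamma\ge1/(1-\gamma)$. All games below are smooth and have spread at most $\Gamma$. A uniform spread bound is automatic on lattices. It also holds on every graph when $I(v)=\{v\}$, and when $\gamma\Delta<1$.

**Definition 3.2.** Let $\mathcal G$ be a class of graphs of degree at most $\Delta$ that is closed under subgraphs and contains arbitrarily large connected graphs. It has *$\nu$-separators* if every $n$-vertex member has a set of $O(n^{1-\nu})$ vertices whose removal leaves components of size at most $n/2$. Its *separator exponent* $\alpha\in[0,1]$ is the supremum of such $\nu$.

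The case $\alpha>0$ is known as having *strongly sublinear separators*. The *price of robustness* is
$$\mathrm{Price}_m(\delta)=\sup_{\text{games}}\ \inf_{\text{policies}}\ \text{loss},$$
where the supremum covers all $G\in\mathcal G$, all $d$, and all games with $m$ actions per agent. Let $\beta_m$ be the supremum of the $\beta\geq0$ for which $\mathrm{Price}_m(\delta)=O(\delta^\beta)$ as $\delta\to0$.

• **The exact exponents.**

**Theorem 3.3.** *For every class as in Definition 3.2, and for both perturbation models:*

1. *If $0<\gamma<1$, then $\displaystyle\beta_m=\frac{\alpha}{\kappa+2\alpha}$ for every $m\ge2$.*
2. *If $\gamma=0$, then $\displaystyle\inf_m\beta_m=\min\Big\{\frac12,\frac{\alpha}{\kappa+\alpha}\Big\}$.*

Forests have $\alpha=1$. Planar graphs with $\Delta\ge4$ have $\alpha=1/2$, and subgraphs of $\mathbb Z^D$ have $\alpha=1/D$ (Lipton and Tarjan, 1979; Miller et al., 1997; Bollobás and Leader, 1991). This gives the following exponents.

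| Network | Markov, adversarial | Markov, Gaussian | One-shot, adversarial | One-shot, Gaussian |
|---|---|---|---|---|
| Paths, trees | $1/3$ | $2/5$ | $1/2$ | $1/2$ |
| Planar graphs | $1/4$ | $1/3$ | $1/3$ | $1/2$ |
| $\mathbb Z^D$, $D\ge2$ | $\frac1{D+2}$ | $\frac2{D+4}$ | $\frac1{D+1}$ | $\frac2{D+2}$ |

Below, constants $c,C>0$ may depend on $\Delta,\gamma,\Gamma$, the fixed exponents and the separator constant. They never depend on $N,d,m$ or $\delta$.

• **Existence of robust policies.**

**Theorem 3.4.** *Suppose $\mathcal G$ has $\nu$-separators with $\nu>0$, and let $0<\delta\le1$.*

*(a) Every game has a stationary policy with loss at most $C(\delta\log m)^{\nu/(\kappa+2\nu)}$.*

*(b) If $\gamma=0$ and $\nu\le\kappa$, there is a policy with loss at most $C(\delta\log m)^{\nu/(\kappa+\nu)}\log(2/\delta)$.*

• **Limits on all policies.** The *edge expansion* of an $n$-vertex graph is the minimum of $|\partial U|/|U|$ over $0<|U|\le n/2$, where $\partial U$ is the set of edges leaving $U$.

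**Theorem 3.5.** *Fix $\nu\in(0,1]$. Let $G$ have $n$ vertices, degree at most $\Delta$ and edge expansion at least $n^{-\nu}$, with $n$ sufficiently large.*

*(a) If $0<\gamma<1$, there is a game on $G$ with $m=d=2$ and $I(v)=\{v\}$ in which every policy has loss at least $n^{-\nu-o(1)}$ whenever $\delta\ge n^{-\kappa-2\nu}$.*

*(b) If $\gamma=0$ and $\zeta\in(0,1-\nu)$ is fixed, there is a game on $G$, with $m$ depending only on $\zeta$, in which every policy has loss at least $cn^{-\nu-\zeta}$ whenever $\delta\ge n^{-\kappa-\nu}$.*

• **Smooth and nearly optimal policies.** For a stationary policy with seed $\omega$, set
$$\mathcal R(\delta)=\sup_s\frac1N\sum_v\mathbb E_\omega\sup_{o:\ \max_u|o_u-s_u|\le\delta}\mathrm{TV}\big(\pi_v(\cdot|o,\omega),\pi_v(\cdot|s,\omega)\big).$$
This is the ERNIE regularizer in total variation, averaged over agents and seeds, at the worst state. Call the policy *$L$-smooth* if $\mathcal R(\delta)\le L\delta$ for all $\delta$. Call it *$\epsilon$-optimal* if its unperturbed loss is at most $\epsilon$.

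**Corollary 3.6.** *If $\mathcal G$ has $\nu$-separators with $\nu>0$, then for $0<\epsilon\le1$ every game has an $\epsilon$-optimal, $L$-smooth policy with $L\le C\epsilon^{-1-1/\nu}\log m$. If $\gamma>0$, no bound $L=O(\epsilon^{-e})$ with $e<1+1/\alpha$ holds uniformly over games, even for $m=2$. Here $1/0=\infty$.*

**Remark 3.7 (Malicious agents).** In the adversarial model, Theorem 3.4 also tolerates $\delta N$ malicious agents, chosen before the current seed is drawn. They may act arbitrarily, and their states may be misreported arbitrarily to each observer.

## 4 Method

Both policies use one selection rule. The seed supplies an independent standard Gumbel variable $g(a)$ for each alternative $a$. Given scores $f$ and a temperature $\tau$, agent $v$ selects
$$\arg\max_a\ \{f(o^v,a)+\tau g(a)\}.\tag{1}$$

Both also use a *separator tree*, whose root is the set of all agents. At a node $W$, choose a nonempty balanced separator $S_W$ of $G[W]$ with $|S_W|\le C|W|^{1-\nu}$. The children of $W$ are the components of $G[W\setminus S_W]$. Sizes at least halve along each branch, so
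$$\sum_{|W|>n}|S_W|\le C\sum_v\sum_{W\ni v,\ |W|>n}|W|^{-\nu}\le CNn^{-\nu}.\tag{2}$$

### 4.1 The Block Policy for Markov Games

The blocks are the maximal nodes of size at most $n$, together with singletons for the remaining agents. By (2), at most $CNn^{-\nu}$ edges join different blocks.

For a set $U$, let $Q_U,V_U$ be the optimal values of the game restricted to $U$, with all outside states and actions frozen at fixed values. Each agent in a block $U$ applies (1) to $Q_U$, over the joint actions of $U$, and plays its own coordinate.

### 4.2 The Nested Policy for One-Shot Games

Let $A_W$ be $\mathcal N(S_W)$ with the sets $\mathcal N(S_{W'})$ of all proper ancestors $W'$ removed. The set $\mathcal N(W)\setminus W$ lies in the separators of ancestors. Hence $A_W\subseteq W$, and the sets $A_W$ partition the agents.

Given the actions fixed at the ancestors of $W$, let $f_W(s,a_{A_W})$ be the maximum of $\sum_{v\in W}r_v$ over the remaining actions in $W$. At a node with $|W|>n$, fix $a_{A_W}$ arbitrarily in advance. At every other node, apply (1) to $f_W$, with independent Gumbel variables and temperature
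$$\tau_W=\big(\delta|W|^{\kappa+\nu}/\log m\big)^{1/2}.$$
Each agent follows its own branch, using its own observation, until its action is fixed. The saving is that a node chooses among only $m^{O(|S_W|)}$ alternatives.

## 5 Hard Environments

That well-separated near-optima obstruct stable algorithms is the overlap-gap idea of Gamarnik and Sudan (2017). We create the separation with expander codes (Sipser and Spielman, 1996) and embed it by multicommodity flows, in the spirit of Marx (2010). The audit below is a distributed interactive proof (Kol et al., 2018) built on the classical prime fingerprint for equality (Kushilevitz and Nisan, 1997).

### 5.1 Commitment Games

We use the following standard fact, with $q=16$. There are $\rho\in(0,1/20]$ and $k_0$ such that, for every even $k\ge k_0$, some system of at most $k/2$ parity checks on $\{\pm1\}^k$ has these properties:

- Each check involves at most $q$ coordinates, and each coordinate occurs in at most $q$ checks.
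- A word with $j\le\rho k$ entries equal to $-1$ violates at least $j$ checks.

It follows from the expansion of random $(8,16)$-biregular graphs (Richardson and Urbanke, 2008, Chapter 8). Write $\mathrm{viol}(y)$ for the number of checks that $y$ violates.

Take disjoint rooted subtrees $T_1,\dots,T_k$ of $G$ with $2\le b\le|T_j|\le\Delta b$. Each local state consists of a real *field* $\xi_v$ and a finite memory. For $x\in\mathcal X=[-1,1]^k$, the initial state $s(x)$ has empty memories and
$$\xi_v=\lambda x_j/|T_j|\quad(v\in T_j),$$
where $0<\lambda\le1$. All other fields are zero.

The first action of $v$ includes a bit $z_v\in\{\pm1\}$. At that step, an agent in a tree earns $\xi_vz_v$, with $\xi_v$ clipped to $[-1,1]$, and pays $1$ if its bit differs from its parent's. Let $y_j$ be the bit of the root of $T_j$, let $\bar z_j$ be the average bit in $T_j$, and let $\mathrm{Dis}$ count the tree edges with unequal bits. These rewards total
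$$\lambda\langle x,\bar z\rangle-\mathrm{Dis}.$$

All further rewards are penalties. They have *strength* $\mu\in(0,1]$ if, under every policy and perturbation, their expected discounted total is at least $\mu\,\mathbb E\,\mathrm{viol}(y)$. They are *fair* if an unperturbed team that commits to any codeword can keep this expectation at most $\lambda k/100$.

Each check $h$ is *hosted* by the root of the tree of its first coordinate. A *route* for a pair $(h,j)$, with $j\in h$, is a path from the root of $T_j$ to the host of $h$.

To meet Definition 3.1, halve all rewards and encode the memory values as $0,4,8,\dots$. Extend rewards and kernels to $\mathbb R^2$ by clamping each memory coordinate and interpolating linearly in it. Transitions reset the field to zero and otherwise use only the agent's own memory and action. The resulting game is smooth, with spread $1/(1-\gamma)$. We ignore the halving from now on.

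### 5.2 Fixed Wiring

Fix routes for all pairs, with at most $K'$ routes through any vertex. An action consists of $z_v$ and one bit for each route through $v$, so $m=2^{K'+1}$ suffices. Agent $v$ pays $1$ if any of the following occurs:

- One of its route bits differs from its predecessor's bit on that route.
- It starts a route with a bit other than $z_v$.
- The bits delivered to one of its checks violate that check.

Every violated check causes a payment on one of its routes. So these penalties have strength $1/K'$, and a codeword can avoid them entirely.

### 5.3 Random Audits with Two Actions

Here agents write into their own memories, one bit per step. Each memory also contains a clock. The parameters are a probability $\theta$ and an integer $K'\ge q^2$.

**Commit.** The first transition stores $z_v$. It also marks each check as *audited*, independently with probability $\theta$, in the memory of its host.

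**Wire.** Each agent has $K'$ ordinary slots. A host has an additional slot, called a *port*, for each pair $(h,j)$ with $h$ audited. For every slot, its owner writes a bit and names a predecessor, which is an ordinary slot of an agent in its closed neighborhood. An ordinary slot may instead be declared a *source*. Unused slots can name themselves.

**Challenge.** After the wiring is stored, the transition gives each port an independent prime, uniform among the first $2\lceil\log_2n\rceil$ primes.

**Answer.** For every slot, its owner writes a *tag*, consisting of one of these primes and a residue.

**Verify.** An agent pays $1$ if any of the following occurs:

- One of its slots is named by two or more slots.
- One of its slots differs from its predecessor in bit or tag.
- It has a source, unless it is the root of some $T_j$ and that source has bit $y_j$ and a tag of the form $(p,j\bmod p)$.
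- One of its ports $(h,j)$, challenged with $p$, has a tag other than $(p,j\bmod p)$.
- The port bits of one of its audited checks violate that check.

All later rewards are zero. Verification takes place at a time
$$H=O(K'\log K'+K'\log\log n).$$
Writing the index $j$ in full would take order $\log n$ steps, and discounting would then change the exponent. Fingerprints avoid this loss.

## 6 Discussion

On lattices and planar networks, smooth policies provide robustness uniformly in the number of agents, and under attack they reach the optimal Markov exponent. The gap between the two parts of Theorem 3.3 has a concrete cause. A one-shot reward can depend on only a few bits across a small separator. An expected future reward can depend on many more, because the agents do not know which bits will be audited.

The results have several limits. They determine exponents and leave subpolynomial factors open. The one-shot lower bound uses a larger constant $m$ as it approaches the critical exponent. The audit uses local states whose range grows with $n$. Finally, the policies assume a known model, and we make no claim about computing or learning them efficiently.

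## Appendix A Proofs

### A.1 Upper Bounds

**Lemma A.1.** *For every set $U$,*
$$|Q_U(s,a)-Q_U(s',a')|\le C\sum_{u\in U}\big(\min\{1,|s_u-s'_u|\}+\mathbf 1\{a_u\ne a'_u\}\big).$$
*For a partition of the agents with $e$ crossing edges, $\|Q^*-\sum_UQ_U\|_\infty\le Ce$.*

*Proof.* Put $w(B)=2(\Delta+1)\sum_t\gamma^t|J^t(B)|$. Then $w(B)\le C_1|B|$, where $C_1=2(\Delta+1)\Gamma$.

Suppose $s,s'$ agree outside $B$. Under a common action, their total rewards differ by at most $2(\Delta+1)|B|$, and their successors can be coupled to agree outside $J(B)$. Since $w(B)=2(\Delta+1)|B|+\gamma w(J(B))$, induction along value iteration gives
$$|V_U(s)-V_U(s')|\le w(B)\le C_1|B|.\tag{3}$$

For general $(s,a)$ and $(s',a')$, set
$$e_v=\min\Big\{1,\sum_{u\in\mathcal N(v)\cap U}\big(|s_u-s'_u|+\mathbf 1\{a_u\ne a'_u\}\big)\Big\}.$$
The rewards of $v$ differ by at most $2e_v$. Its successors can be coupled to differ with probability at most $e_v$. By (3), the two values of $Q_U$ differ by at most $(2+C_1)\sum_{v\in U} e_v$, which proves the first claim.

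The function $\sum_UQ_U$ is the optimal action value of the decoupled game. That game differs from the original at no more than $2e$ agents. By (3), the Bellman residual of $\sum_UQ_U$ in the original game is at most $2e(2+C_1)$. Contraction proves the second claim. ∎

**Lemma A.2.** *Suppose scores on $M$ alternatives satisfy $|f(o,a)-f(o',a)|\le C\sum_{u\in U}|o_u-o'_u|$, where $|U|\le Cn$. At every state $s$ there is a reference choice $a^\circ$, depending only on $s$ and $g$, with*
$$\mathbb E\big[\max_af(s,a)-f(s,a^\circ)\big]\le\tau\log M+C\delta n.$$
*An agent using (1) selects something other than $a^\circ$ with probability at most $C\delta n^\kappa/\tau$. In the adversarial model, this bounds the probability that any admissible observation leads to another choice.*

*Proof.* Let $\bar f=f(s,\cdot)$ in the adversarial model, and $\bar f=\mathbb Ef(o^v,\cdot)$ in the Gaussian model. In both cases $\|\bar f-f(s,\cdot)\|_\infty\le C\delta n$. Let $a^\circ$ maximize $\bar f+\tau g$. Its law is $\pi_a\propto e^{\bar f(a)/\tau}$, and the entropy bound for softmax gives the first claim.

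An adversary changes each score by at most $\eta=C\delta n$. Alternative $a$ wins by a margin exceeding $2\eta$ with probability
$$\frac{\pi_a}{\pi_a+e^{2\eta/\tau}(1-\pi_a)}\ge\pi_ae^{-2\eta/\tau}.$$
Summing over $a$ shows that the winner can be changed with probability at most $2\eta/\tau$.

In the Gaussian model, $X_a=f(o^v,a)-\bar f(a)$ is sub-Gaussian with parameter $\eta=C\delta\sqrt n$, by Gaussian concentration. Given $X$, alternative $a$ wins under both score vectors with probability
$$\pi_a\Big/\sum_{a'}\pi_{a'}e^{(X_{a'}-X_a)_+/\tau}.$$
By Jensen's inequality and Cauchy–Schwarz, the winners agree with probability at least $1/\max_a\mathbb Ee^{2|X_a|/\tau}$. This is at least $1-C\eta/\tau$ when $\eta\le\tau$. The claim is trivial otherwise. ∎

**Proof of Theorem 3.4.** We may assume $\delta\log m\le1$, since every loss is at most $2/(1-\gamma)$.

(a) Fix a state and combine the reference choices of the blocks. By Lemmas A.1 and A.2, this joint action has expected $Q^*$-regret at most $CN(n^{-\nu}+\tau\log m+\delta)$. In expectation, at most $CN\delta n^\kappa/\tau$ agents depart from it, and each departure costs at most $C$.

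For any sequence of actions, the shortfall from $V^*(s_0)$ equals
$$\sum_t\gamma^t\,\mathbb E\big[V^*(s_t)-Q^*(s_t,a_t)\big].\tag{4}$$
The seed is fresh at each step, so the loss is at most
$$C\big(n^{-\nu}+\tau\log m+\delta+\delta n^\kappa/\tau\big).\tag{5}$$
Take $\tau=(\delta n^\kappa/\log m)^{1/2}$ and $n=\lceil(\delta\log m)^{-1/(\kappa+2\nu)}\rceil$.

(b) Define reference choices from the root downward, each conditional on the reference choices of its ancestors. Once $a_{A_W}$ is fixed, the rewards of $S_W$ are determined and the children decouple. Thus
$$f_W=\sum_{v\in S_W}r_v+\sum_{W'\text{ child of }W}\max f_{W'}.$$
The regret of the reference action therefore telescopes to $\sum_W\big(\max f_W-f_W(a^\circ_{A_W})\big)$.

Changing $a_{A_W}$ affects at most $(\Delta+1)|A_W|$ rewards. So the nodes with $|W|>n$ contribute at most $CNn^{-\nu}$, by (2). Every other node contributes at most $\tau_W|A_W|\log m+C\delta|W|$ in expectation, by Lemma A.2 with $U=\mathcal N(W)$.

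If $v$ departs from the reference action, there is a first node $W\ni v$ at which its choice differs. At that node it uses the reference choices of the ancestors. These are independent of its Gaussian errors and of the Gumbel variables at $W$. Hence $v$ departs with probability at most $\sum_{W\ni v,\,|W|\le n}C\delta|W|^\kappa/\tau_W$.

Each agent lies in at most $1+\log_2n$ such nodes. Substituting $\tau_W$ and using $\nu\le\kappa$, the loss is at most
$$Cn^{-\nu}+C\Big(\sqrt{\delta\log m}\;n^{(\kappa-\nu)/2}+\delta\Big)\log(2n).$$
Take $n=\lceil(\delta\log m)^{-1/(\kappa+\nu)}\rceil$. ∎

**Proof of Remark 3.7.** Let $B$ be the malicious set. A single local state changes any of our scores by at most $C$. At a block or node $W$, the value of $\eta$ in Lemma A.2 therefore becomes $C\sum_{v\in W}(\delta+|B\cap\mathcal N(v)|)$. The bounds on departures are linear in $\eta$, and $\sum_v|B\cap\mathcal N(v)|\le(\Delta+1)\delta N$. So they change by a constant factor. The actions of $B$ cost a further $C\delta N$ per step. ∎

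### A.2 Choosing Good Codewords Is Unstable

Among the words that violate at most $\rho k/8$ checks, choose a maximal set of *centers* with pairwise Hamming distances greater than $\rho k$. For a center $w$ and $y\in[-1,1]^k$, put
$$\psi_w(y)=\min\Big\{1,\Big(2-\frac{2\|y-w\|_1}{\rho k}\Big)_+\Big\},\qquad\Psi=\sum_w\psi_w.$$
The sets $\{\psi_w>0\}$ are disjoint. Each $\psi_w$, and also $\Psi=\max_w\psi_w$, is $2/(\rho k)$-Lipschitz in $\ell_1$.

A word $y$ with $\mathrm{viol}(y)\le\rho k/8$ lies within Hamming distance $\rho k$ of some center. Their coordinatewise product violates at most $\rho k/4$ checks. So their distance is at most $\rho k/4$, and $\Psi(y)=1$. Consequently,
$$1-\Psi(y)\le\frac{8\,\mathrm{viol}(y)}{\rho k}\qquad(y\in\{\pm1\}^k).\tag{6}$$

From now on $x$ is uniform on $\mathcal X$, and $k_0$ is a sufficiently large constant. Write $B_t(x)=\{x'\in\mathcal X:\|x'-x\|_\infty\le t\}$.

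**Lemma A.3.** *Let $p:\mathcal X\to[-1,1]^k$ be Borel, with $\mathbb E\langle x,p(x)\rangle\ge k/5$ and $\mathbb E[1-\Psi(p(x))]\le1/40$. Then for every $t>0$,*
$$\mathbb E\sup_{x'\in B_t(x)}\|p(x')-p(x)\|_1\ge ck\min\{1,tk\}.\tag{7}$$
*If $p$ is Lipschitz, then also*
$$\mathbb E\sum_j|\nabla p_j|\ge ck^{3/2}.\tag{8}$$

*Proof.* Let $F_w=\psi_w\circ p$. Call $w$ *heavy* if $\Pr(F_w>0)>e^{-k/1600}$, and *light* otherwise. By disjointness, there are at most $e^{k/1600}$ heavy centers.

Hoeffding's inequality gives $\Pr(\langle x,w\rangle\ge k/20)\le e^{-k/800}$. Hence, outside an event of probability $e^{-k/1600}$, every heavy $w$ has $\langle x,w\rangle<k/20$. If in addition $F_w(x)>0$ for a heavy $w$, then $\langle x,p(x)\rangle\le k/20+\rho k\le k/10$. It follows that
$$\frac15\le\frac1{10}+e^{-k/1600}+\frac1{40}+\sum_{w\text{ light}}\mathbb EF_w.$$
The last sum is therefore at least $1/20$.

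For (7), we may assume $t\le1$. Fix a light $w$ and put $F_w^-(x)=\inf_{B_t(x)}F_w$. For $u>0$, let $S=\{F_w^->u\}$. Then
$$(1-t/2)S+(t/2)\mathcal X\subseteq\{F_w>u\}.$$
The Brunn–Minkowski inequality gives
$$\Pr(F_w>u)\ge\Pr(S)^{1-t/2}\ge e^{tk/3200}\Pr(S).$$
Integrating over $u$ and summing over light centers,
$$\mathbb E\sum_{w\text{ light}}(F_w-F_w^-)\ge\frac{1-e^{-tk/3200}}{20}.$$
At each $x$, at most one summand is nonzero. It is at most $2/(\rho k)$ times the supremum in (7). This proves (7).

The uniform measure on $\mathcal X$ is a 1-Lipschitz image of Gaussian measure. Gaussian isoperimetry (Ledoux, 2001) therefore gives every set of measure $u\le1/2$ boundary measure at least $cu\sqrt{\log(1/u)}$. By the coarea formula, $\mathbb E|\nabla F_w|\ge c\sqrt k\,\mathbb EF_w$ for light $w$. Disjointness gives $\sum_w|\nabla F_w|\le\frac2{\rho k}\sum_j|\nabla p_j|$ almost everywhere. This proves (8). ∎

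**Proposition A.4.** *There is $c_0=c_0(\Delta)>0$ with the following property. Suppose a commitment game has fair penalties of strength $\mu$, and*
$$\lambda\le c_0\mu,\qquad\lambda^2\sqrt{\log(b/\lambda)}\le c_0\,\delta\,b\,(bk)^\kappa.\tag{9}$$
*Then every policy has loss at least $\lambda k/(50N)$.*

*Proof.* **The benchmark.** The code has an information set of size at least $k/2$. Choose the codeword that agrees with $\mathrm{sign}(x)$ on that set. The other coordinates contribute zero mean, so $\mathbb E\langle x,y\rangle\ge k/4$. Fairness gives $\mathbb EV^*(s(x))\ge0.24\lambda k$.

Suppose a policy has smaller loss than claimed. Then its return, averaged over $x$, is at least $0.22\lambda k$ under every admissible perturbation.

Call the unperturbed run in the adversarial model, or the noisy run in the Gaussian model, the *base run*. Given $x$ and the first seed $\omega$, its bits $z_v$ are independent. Denote their means by $p_v(x)$, suppressing $\omega$. Sums over $v$ below range over the trees. Define
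$$A(\omega)=\mathbb E\big[\lambda\langle x,\bar z\rangle-\mathrm{Dis}-\mu\,\mathrm{viol}(y)\mid\omega\big]$$
in the base run. Then $A\le\lambda k$ and $\mathbb EA\ge0.22\lambda k$.

**The attack.** In the adversarial model put $t=\delta b/\lambda$. Every $s(x')$ with $x'\in B_t(x)$ is an admissible observation of $s(x)$. Let $\mathrm{osc}_v(x)$ be the supremum minus the infimum of $p_v$ on $B_t(x)$. By measurable selection, choose $x_v^\pm\in B_t(x)$ with
$$p_v(x_v^+)-p_v(x_v^-)\ge\mathrm{osc}_v(x)/2.$$

The adversary shows $s(x_v^+)$ to agents at even depth and $s(x_v^-)$ to agents at odd depth, or the reverse, according to a fair coin. Bits with means $p,p'$ differ with probability at least $|p-p'|/2$. So a tree edge $uv$ disagrees with probability at least $(\mathrm{osc}_u+\mathrm{osc}_v)/8$. If $D(\omega)$ is the conditional expectation of $\mathrm{Dis}$ under this attack, then
$$D(\omega)\ge\tfrac18\,\mathbb E_x\sum_v\mathrm{osc}_v(x).\tag{10}$$
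The attacked return is positive and at most $\lambda k-\mathbb ED$. Hence $\mathbb ED\le\lambda k$. In the Gaussian model, set $D=0$.

**Fixing the seed.** Some $\omega$ satisfies $A(\omega)-D(\omega)/100\ge0.21\lambda k$. Fix it. Let $\bar p_j$ be the average of $p_v$ over $T_j$. Then $D\le100\lambda k$, and in the base run
$$\mathbb E\langle x,\bar p\rangle\ge k/5,\qquad\mathbb E\,\mathrm{Dis}\le\lambda k,\qquad\mathbb E\,\mathrm{viol}(y)\le\lambda k/\mu.$$

Given $x$, a tree edge $uv$ disagrees with probability $(1-p_up_v)/2\ge(1-|p_v|)/2$. Every tree vertex meets a tree edge, so
$$\mathbb E\sum_v(1-|p_v|)\le4\lambda k.\tag{11}$$
Also $\mathbb E[|z_v-p_v|\mid x]=1-p_v^2$ and $\|y-\bar z\|_1\le2\,\mathrm{Dis}$. Together these give $\mathbb E\|y-\bar p\|_1\le10\lambda k$. By (6),
$$\mathbb E[1-\Psi(\bar p)]\le\frac{8\lambda}{\rho\mu}+\frac{20\lambda}\rho\le\frac1{40}$$
for small $c_0$. Thus Lemma A.3 applies to $\bar p$.

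**Adversarial perturbations.** By (7) and (10),
$$ck\min\{1,\delta bk/\lambda\}\le\frac1b\,\mathbb E\sum_v\mathrm{osc}_v\le\frac{800\lambda k}b.$$
So either $\lambda\ge cb$ or $\lambda^2\ge c\,\delta b\cdot bk$. Both contradict (9) when $c_0$ is small.

**Gaussian perturbations.** Write $p_v=\mathbb Ef_v(s+\sigma Z)$, where $|f_v|\le1$, $\sigma=\delta/\sqrt2$, and $Z$ is standard Gaussian. Then $\nabla_sp_v=\mathbb E[f_vZ]/\sigma$.

At a fixed $s$, the variable $h=(1-\mathrm{sign}(p_v)f_v)/2$ lies in $[0,1]$ and has mean $(1-|p_v|)/2$, with the convention $\mathrm{sign}(0)=1$. For a unit vector $e$ and $\ell\ge0$,
$$|\mathbb E[h\langle Z,e\rangle]|\le\ell\,\mathbb Eh+\mathbb E(|\langle Z,e\rangle|-\ell)_+\le\ell\,\mathbb Eh+\exp(-\ell^2/2).$$
Taking $\ell=\sqrt{2\log(b/\lambda)}$ yields
$$|\nabla_sp_v|\le\big(\ell(1-|p_v|)+2\lambda/b\big)/\sigma.$$

The map $x\mapsto s(x)$ is $\lambda/\sqrt b$-Lipschitz, and the trees contain at most $\Delta bk$ agents. By (8) and (11),
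$$ck^{3/2}\le\mathbb E\sum_j|\nabla_x\bar p_j|\le\frac{\lambda}{\sigma b^{3/2}}\big(4\ell\lambda k+2\Delta\lambda k\big).$$
Hence $\lambda^2\ell\ge c\,\delta b\sqrt{bk}$, which again contradicts (9). ∎

### A.3 Embedding and Auditing

Let $G$ be connected, with $n$ vertices, and let $2\le b\le n/(4\Delta k_0)$. From a rooted spanning tree, repeatedly cut off a minimal descendant subtree with at least $b$ vertices. Each has at most $\Delta b$ vertices. Discarding one if necessary, we obtain an even number $k\ge k_0$ of trees with
$$n/(2\Delta)\le bk\le n.$$

**Lemma A.5.** *Suppose $G$ has edge expansion at least $n^{-\nu}$, and put $\Lambda=Cn^\nu(\log n)/b$ for a large constant $C$. Audit each check independently with probability $\theta$. For every integer $K\ge1$, with probability at least $1-n(\theta\Lambda)^K$, the audited checks have routes with at most $K'=qK+q+q^2$ routes through any vertex.*

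*Proof.* By Leighton and Rao (1999), a graph of edge expansion at least $\phi$ has random paths $P_{uw}$, one for each pair of vertices, with the following property. For independent uniform $u,w$, each edge is used with probability $O(\log n/(\phi n))$. Here each vertex is therefore used with probability at most $Cn^{\nu-1}\log n$.

We route through random intermediate vertices, following Valiant and Brebner (1981). Independently for each pair $(h,j)$, choose $u$ uniformly in $T_j$, $u'$ uniformly in the host's tree, and $w$ uniformly in $G$. Travel within $T_j$ from its root to $u$, along $P_{uw}$, backward along $P_{u'w}$, and then within the host's tree to the host. Erase loops.

Each tree contains at most $q+q^2$ initial or final segments. Since the trees are disjoint and have size at least $b$, the expected number of middle segments through a given vertex is at most
$$(q+q^2)\cdot\frac nb\cdot Cn^{\nu-1}\log n\le\Lambda.$$
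Different checks are independent. So the probability that at least $K$ audited checks have middle segments through that vertex is at most $(\theta\Lambda)^K$. A union bound over vertices finishes the proof. ∎

**Lemma A.6.** *The penalties of Section 5.3 have strength*
$$\mu=\frac{\gamma^H\theta}{8(\Delta+1)K'^2}.$$
*If $y$ is a codeword and the audited checks have routes with at most $K'$ through any vertex, an unperturbed team can avoid all penalties.*

*Proof.* For the second claim, give each route one ordinary slot at each of its vertices. Make its first slot a source and attach the port to its last slot. Write the true bit and the requested fingerprint along the route. Let unused slots name themselves.

For the first claim, condition on everything up to the end of the wiring phase. From each port, follow predecessors until reaching a source or a slot that is named at least twice. This *chain* terminates, because ports cannot be named and a first repeated slot would be named twice.

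By induction along chains, a slot that is not named twice lies on at most one chain. Any other slot lies on at most one chain for each slot that names it. An agent has at most $2K'$ slots, so it meets at most $4(\Delta+1)K'^2$ chains.

Consider an audited check $h$ that $y$ violates. Suppose the stored wiring and bits do not already force a payment on one of its chains. Then each of its chains ends at a root and carries that root's true bit, and the delivered bits satisfy $h$. Therefore the chain of some port $(h,j)$ ends at the root of $T_{j'}$ with $j'\ne j$.

The integer $j-j'$ has at most $\log_2n$ prime divisors. With probability at least $1/2$, the challenge at this port does not divide it. The port and the source then require different tags. Whatever the agents write, someone on the chain pays.

Thus each violated audited check causes a payment on one of its chains with conditional probability at least $1/2$. The audit is independent of $y$. Dividing by the number of chains per agent and discounting gives the stated strength. ∎

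**Proof of Theorem 3.5.** (a) Use the game of Section 5.3 with
$$b=2,\qquad K=\lceil\sqrt{\log n}\,\rceil,\qquad\theta=e^{-10\sqrt{\log n}}/\Lambda,$$
and with $K'$ as in Lemma A.5. Then $H=o(\log n)$. Lemma A.6 gives a strength $\mu=n^{-\nu-o(1)}$, and $\mu\le n^{-\nu}e^{-10\sqrt{\log n}}$. Set $\lambda=c_0\mu$.

Routing fails with probability at most $n^{-9}$. A team committed to a codeword therefore pays at most $n^{-8}\le\lambda k/100$ in expectation, so the penalties are fair.

In the second condition of (9), the left side is $o(n^{-2\nu})$. The right side is at least $cn^{-2\nu}$ when $\delta\ge n^{-\kappa-2\nu}$. Proposition A.4 gives a loss of at least $\lambda k/(50n)=n^{-\nu-o(1)}$.

(b) Take $b=\lceil n^{\nu+\zeta}\rceil$, $\theta=1$ and $K=\lceil4/\zeta\rceil$. For large $n$ we have $\Lambda\le n^{-\zeta/2}$. Lemma A.5 supplies routes for all checks, with $K'$ depending only on $\zeta$. Use the game of Section 5.2 with $\lambda=c_0/K'$.

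In the second condition of (9), the left side is $O(\sqrt{\log n})$. The right side is at least $cn^\zeta$ when $\delta\ge n^{-\kappa-\nu}$. The loss is therefore at least $\lambda k/(50n)\ge cn^{-\nu-\zeta}$. ∎

### A.4 The Exponents

**Proof of Theorem 3.3.** If $\alpha>0$, apply Theorem 3.4(a) with $\nu\uparrow\alpha$, and Theorem 3.4(b) with $\nu\uparrow\min\{\alpha,\kappa\}$. This shows that the exponents are at least the claimed values. For $\alpha=0$, the same conclusion follows from boundedness of the loss.

For the converse, let $\alpha<\nu\le1$. We claim that $\mathcal G$ contains arbitrarily large $n$-vertex graphs of edge expansion at least $n^{-\nu}$. Suppose not, and take any large $n$-vertex member. While more than $n/2$ vertices remain, remove a set $U$ of at most half the remaining vertices that has at most $(n/2)^{-\nu}|U|$ edges to the remainder. At most $2n^{1-\nu}$ edges are cut in total, and every piece has at most $n/2$ vertices. One endpoint of each cut edge forms a separator, contradicting $\nu>\alpha$. The claim also holds for $\nu=\alpha=1$, since connected graphs have edge expansion at least $1/n$.

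If $\gamma>0$, Theorem 3.5(a) gives $\beta_2\le\nu/(\kappa+2\nu)$. Duplicating actions gives the same bound for every $m$. Let $\nu\downarrow\alpha$, or take $\nu=1$ if $\alpha=1$.

If $\gamma=0$ and $\alpha<1$, Theorem 3.5(b) gives $\inf_m\beta_m\le(\nu+\zeta)/(\kappa+\nu)$. Let $\zeta\downarrow0$ and $\nu\downarrow\alpha$.

It remains to show that $\inf_m\beta_m\le1/2$ when $\gamma=0$, which also settles the case $\alpha=1$. Fix one connected graph in $\mathcal G$ with at least $8\Delta k_0$ vertices. Use Section 5.2 with $b=2$ and arbitrary routes, so that $m,\mu,k$ are constants. Let $\lambda\to0$ and $\delta=C\lambda^2\sqrt{\log(2/\lambda)}$. Proposition A.4 gives a loss of order at least $\lambda=\delta^{1/2+o(1)}$. ∎

**Proof of Corollary 3.6.** Use the block policy with $n=\lceil C\epsilon^{-1/\nu}\rceil$ and $\tau=c\epsilon/\log m$. It is $\epsilon$-optimal by (5) with $\delta=0$. Lemma A.2 gives $\mathcal R(\delta)\le C\delta n/\tau$, which is the stated bound.

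Conversely, let $\pi$ be $\epsilon$-optimal and $L$-smooth. At every state its unperturbed action satisfies
$$V^*(s)-\mathbb EQ^*(s,a)\le V^*(s)-V^\pi(s)\le\epsilon N.$$
Under any attack, the private coins can be coupled so that at most $NL\delta$ actions change in expectation. By Lemma A.1 and (4), the adversarial loss is at most $(\epsilon+CL\delta)/(1-\gamma)$.

If $L=O(\epsilon^{-e})$ holds uniformly, where we may take $e\ge0$, then the choice $\epsilon=\delta^{1/(1+e)}$ gives $\beta_2\ge1/(1+e)$. By Theorem 3.3, this forces $\alpha>0$ and $e\ge1+1/\alpha$. ∎
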